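# Moderately Salient Permanent Magnet Synchronous Motors Can Run Backwards under PI Current Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortega *et al.* proved that PI current control globally stabilizes a permanent magnet synchronous motor if the proportional gain exceeds a bound of order $\tau_L^2/R_m$, where $\tau_L$ is the load torque and $R_m$ the viscous friction. We show that, with scalar PI gains and inductances $L_d<L_q<2L_d$, this order cannot be improved. The result holds for every nonzero load if the integral gain is fixed and large enough. If $L_q\ge1.4L_d$, it also holds for every fixed integral gain and all small enough nonzero loads. In these cases, for small friction, every proportional gain below a constant multiple of $\tau_L^2/R_m$ leaves an open invariant set on which the rotor turns against the commanded torque at a speed of order $|\tau_L|/R_m$. This happens even when the equilibrium is locally exponentially stable. In the same cases without friction, the speed diverges from an open set of initial conditions for every proportional gain.

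## 1 Introduction

The inner loop of most drives for permanent magnet synchronous motors (PMSM) is a pair of PI current regulators. Ortega, Monshizadeh, Monshizadeh, Bazylev and Pyrkin [1] proved that this loop, with no decoupling terms, makes the desired equilibrium globally asymptotically stable (GAS). They need viscous friction $R_m>0$ and a proportional gain that grows like $\tau_L^2/R_m$. Their bound comes from one Lyapunov function, and it diverges as the friction vanishes. It is therefore natural to ask whether a better analysis would give a gain independent of friction.

We prove that it would not. We consider motors with $L_d<L_q<2L_d$, a class that contains the motor simulated in [1], and the scalar gains used in those simulations. Suppose that the load is nonzero and small relative to the square root of the integral gain. If $L_q<1.4L_d$, suppose also that the integral gain is large. Then a proportional gain of order $\tau_L^2/R_m$ is *necessary* for GAS as $R_m\to0$.

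The obstruction is a sustained oscillation at high reverse speed. The integrators keep the mean currents at their references, but the product of the two oscillating currents gives a mean reluctance torque that keeps the rotor turning the wrong way. Linearization does not detect this, since local stability holds under a condition that involves neither friction nor load.

The closest results known to us are sufficient conditions. The proof in [1] uses shifted passivity [2,3]. Verrelli and Tomei [4] extended it, for non-salient motors, to a scheme with an outer PI action. Oscillations of PMSM models have been studied by bifurcation methods [5,6], and Zhao, Zhu and Guo [7] recently constructed robot manipulators that no scalar PID regulates globally. We know of no earlier proof that the gain in [1] must diverge with vanishing friction. Our tools are classical: singular perturbations [8], and the Poincaré–Pontryagin–Melnikov method for perturbing a family of periodic orbits [9]. They apply because a high-speed limit of the closed loop turns out to be integrable.

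Sections 2 and 3 give the model and the problem. Section 4 analyses the closed loop at high speed, and Section 5 contains the main results. Section 6 applies them to the motor of [1], and Section 7 lists what remains open.

**Notation.** $|\cdot|$ is the Euclidean norm. We write $f\asymp g$ if $f/g$ lies between two positive constants, and $f\sim g$ if $f/g\to1$.

## 2 Motor Model

We use the $dq$ model of [1],

$$
\begin{aligned}
L_d\frac{di_d}{dt}&=-R_si_d+\omega L_qi_q+v_d,\\
L_q\frac{di_q}{dt}&=-R_si_q-\omega(L_di_d+\Phi)+v_q,\\
J\frac{d\omega}{dt}&=-R_m\omega+n_p\big[\Phi+(L_d-L_q)i_d\big]i_q-\tau_L .
\end{aligned}\tag{1}
$$

The states are the currents $i_d,i_q$ and the speed $\omega$, and the inputs are the voltages $v_d,v_q$. The constants $L_d,L_q,R_s,\Phi,J,n_p$ are positive, $R_m\ge0$, and $\tau_L$ is constant. For a desired speed $\omega^\star$, the commanded torque and the current references are

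$$
\tau^\star:=\tau_L+R_m\omega^\star,\qquad i_d^\star:=0,\qquad i_q^\star:=\frac{\tau^\star}{n_p\Phi}.
$$

**Assumption 1.** The saliency ratio $\ell:=L_q/L_d$ satisfies $1<\ell<2$, and $\tau^\star\neq0$.

This assumption is in force throughout. We put $\delta:=\ell-1\in(0,1)$.

## 3 Problem Formulation

The controller is

$$
\begin{aligned}
\dot\zeta_d&=i_d, & v_d&=-k_i\zeta_d-k_pi_d,\\
\dot\zeta_q&=i_q-i_q^\star,\qquad & v_q&=-k_i\zeta_q-k_p(i_q-i_q^\star),
\end{aligned}\tag{2}
$$

with $k_p,k_i>0$. Let $R:=R_s+k_p$. If $R_m>0$, the closed loop has exactly one equilibrium. By Proposition 1 of [1] and the matrix inequality in its proof, this equilibrium is GAS for every $k_i>0$ if

$$
R>\frac{L_d^2\,\tau^{\star2}}{4n_p\Phi^2R_m}+\frac12|L_q-L_d|\,|\omega^\star|. \tag{3}
$$

We address two questions.

**Q1.** For a fixed $k_i$, must $k_p$ grow like $\tau_L^2/R_m$ as $R_m\to0$?

**Q2.** For $R_m=0$ every constant speed gives an equilibrium, so GAS is impossible. Does a large $k_p$ at least keep the trajectories bounded?

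The answers involve a dimensionless integral gain and a dimensionless load,

$$
\kappa:=\frac{Jk_i}{n_p\Phi^2},\qquad a:=\frac{L_d|i_q^\star|}{\Phi\sqrt\kappa}. \tag{4}
$$

The number $a$ tends to zero when the commanded torque tends to zero, and also when $k_i\to\infty$.

## 4 High-Speed Analysis

### 4.1 Scaled model

Changing the signs of $i_q,\zeta_q,\omega,\omega^\star,\tau_L$ preserves (1)–(2). We may thus assume $\tau^\star<0$ and look for solutions with $\omega>0$.

If $R_m>0$, let $\Omega:=|\tau^\star|/R_m$ and $b:=1$. If $R_m=0$, let $\Omega>0$ be arbitrary and $b:=0$. With $\Psi:=\Phi\sqrt\kappa$, define the variables

$$
\lambda_1:=\frac{L_di_d+\Phi}{\Psi},\quad \lambda_2:=\frac{L_qi_q}{\Psi},\quad
z:=\frac{k_i\zeta_d}{\Psi\Omega},\quad p:=-\frac{k_i\zeta_q+R_si_q^\star}{\Psi\Omega},\quad w:=\frac\omega\Omega,
$$

and the parameters

$$
\phi:=\frac1{\sqrt\kappa},\quad \varepsilon:=a\phi=\frac{L_d|\tau^\star|}{Jk_i},\quad
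\rho:=\frac{R}{L_d\Omega},\quad \mu:=\frac{k_i}{L_d\Omega^2},\quad \eta:=\frac{R_m\omega^\star}{|\tau^\star|}.
$$

A prime denotes differentiation with respect to $s:=k_it/(L_d\Omega)$. The closed loop is exactly

$$
\begin{aligned}
\mu\lambda_1'&=-\rho(\lambda_1-\phi)+w\lambda_2-z,\\
\mu\lambda_2'&=-\rho(\lambda_2/\ell+a)-w\lambda_1+p,\\
z'&=\lambda_1-\phi,\\
p'&=-\lambda_2/\ell-a,\\
w'&=(\ell\phi-\delta\lambda_1)\lambda_2/\ell+a\phi(1+\eta-bw).
\end{aligned}\tag{5}
$$

Put

$$
\psi:=p/w,\qquad x:=\psi-\phi,\qquad N:=\ell\phi-\delta\psi=\phi-\delta x .
$$

Setting $\mu=\rho=\eta=0$ gives $\lambda=(\psi,z/w)$ and the *reduced model*

$$
z'=x,\qquad p'=-\frac{z}{\ell w}-a,\qquad w'=\frac{Nz}{\ell w}+a\phi(1-bw). \tag{6}
$$

In (6) we treat $a$ and $\phi$ as independent parameters, which may vanish. Lemma 3 will justify the reduction.

### 4.2 First integrals of the reduced model

Define

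$$
n(\psi):=\sqrt{1+\psi^2},\qquad P(\psi):=1+\psi N=1+\ell\phi\psi-\delta\psi^2 .
$$

Since $P(\phi)=1+\phi^2>0$, the roots of $P$ satisfy $\psi_-<\phi<\psi_+$. On $(\psi_-,\psi_+)$ let

$$
G(\psi):=\int_\phi^\psi\frac{\ell(y-\phi)}{(1+y^2)P(y)}\,dy .
$$

This function has a nondegenerate minimum at $\phi$, is strictly monotone on each side of it, and tends to $+\infty$ at $\psi_\pm$. From $\psi-N=\ell x$ we obtain

$$
\partial_\psi(\ln n-G)=N/P. \tag{7}
$$

On the region $w>0$, $\psi_-<\psi<\psi_+$, define

$$
S:=\sqrt{p^2+w^2}=wn,\quad U:=\sqrt{z^2+S^2},\quad C:=Se^{-G(\psi)},\quad h:=\ln\frac UC .
$$

Here $U$ measures the size of the state and $h$ the amplitude of the current oscillation. On the section

$$
\Sigma:=\{z=0,\ w>0,\ \phi<\psi<\psi_+\}
$$

we have $U=S$ and $h=G(\psi)$. Hence $(U,h)\in(0,\infty)^2$ are coordinates on $\Sigma$, and they depend smoothly on $\phi$.

**Lemma 1.** *Along the solutions of (6) in this region,*

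$$
(\ln U)'=-a\,\frac{w(x+b\phi w)}{U^2},\qquad (\ln C)'=a\,\frac{\delta x-b\phi w}{wP}. \tag{8}
$$

*For $a=0$, each level set of $(U,h)$ with $h>0$ is a periodic orbit that crosses $\Sigma$ once, transversally.*

**Proof.** In $UU'=zz'+pp'+ww'$, the terms containing $z$ add up to $z(x-\psi/\ell+N/\ell)=0$. The others give $-ap+a\phi w(1-bw)$, which proves the first identity. By (7) and $P-\psi N=1$,

$$
(\ln C)'=\frac{w'}w+\frac NP\,\frac{p'-\psi w'}{w}=\frac{w'+Np'}{wP},
$$

and (6) gives the second identity.

For $a=0$, both $U$ and $C$ are constant. Their level set is

$$
z^2=U^2-C^2e^{2G(\psi)},\qquad w=Ce^{G(\psi)}/n(\psi). \tag{9}
$$

For $h>0$ this is a simple closed curve. It contains no equilibrium, since equilibria have $z=x=0$ and hence $h=0$. It meets $\Sigma$ at one point, where $z'=x>0$. ∎

### 4.3 Drift of the first integrals

Let $\oint$ denote integration over one period of the orbit (9) with $U=1$. For $\phi>0$ define the following functions of $h$:

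$$
A_1:=-\frac1\phi\oint wx\,ds,\quad A_2:=\frac\delta\phi\oint\frac{x}{wP}\,ds,\quad
B_1:=\oint w^2ds,\quad B_2:=\oint\frac{ds}{P}.
$$

For $a=0$, the orbit of size $U$ is obtained by multiplying the state and the time by $U$. So, by (8) and to first order in $a$, one turn changes $(\ln U,h)$ by $a\phi M$, where $M=(M_1,M_2)$ is given by

$$
M_1:=A_1-bUB_1,\qquad M_2:=A_1-A_2-bU(B_1-B_2). \tag{10}
$$

To estimate these integrals we pair the two points of the orbit that have the same $z$. On the orbit,

$$
|z|\le z_m:=\sqrt{1-e^{-2h}},\qquad S=\sqrt{1-z^2},\qquad G(\psi)=g:=h+\ln S .
$$

Let $\psi_l(g)\le\phi\le\psi_r(g)$ solve $G(\psi)=g$. The subscripts $l$ and $r$ denote evaluation at these points. Define

$$
\theta(g):=\frac1\phi\ln\frac{n_r}{n_l},\qquad \sigma(g):=\ell\int_{\psi_l}^{\psi_r}\frac{dy}{P(y)},\qquad E(y):=\frac{1-e^{-\phi y}}{\phi}.
$$

By (7) and (9), along the orbit $\partial_\psi\ln w=-N/P$, and therefore $\partial_\psi\ln(w^2P)=-\ell\phi/P$. Together with $w=S/n$, this gives

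$$
\frac{w_r}{w_l}=e^{-\phi\theta},\qquad \frac{w_r^2P_r}{w_l^2P_l}=e^{-\phi\sigma}.
$$

Using $ds=dz/x$ we obtain, with all integrals over $|z|\le z_m$,

$$
\begin{aligned}
A_1&=\int w_lE(\theta)\,dz, &
B_1&=\int\Big(\frac{w_r^2}{x_r}+\frac{w_l^2}{|x_l|}\Big)dz,\\
A_2&=\delta\int\frac{E(\sigma-\theta)}{w_rP_r}\,dz,\qquad &
B_2&=\int\frac1{P_r}\Big(\frac1{x_r}+\frac{e^{-\phi(\sigma-2\theta)}}{|x_l|}\Big)dz .
\end{aligned}\tag{11}
$$

Because the minimum of $G$ is nondegenerate, $\psi_l$ and $\psi_r$ are smooth in $(\sqrt g,\phi)$, for $\phi$ of either sign. They satisfy $\psi_l(g,\phi)=-\psi_r(g,-\phi)$, so $n_l=n_r$ at $\phi=0$. Thus $\theta$ extends smoothly to $\phi=0$. Formulas (10)–(11) then extend continuously to $\phi=0$, with $E(y)=y$.

**Lemma 2.** *Fix $\phi\ge0$, and put $x_+:=\psi_+-\phi$ and $n_+:=n(\psi_+)$.*

*(i) $A_1$ is positive and bounded on $h>0$.*

*(ii) There is $m>0$ such that, for $0<h\le m$,*

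$$
A_1-A_2\ge mh,\qquad A_1\le h/m,\qquad B_1\ge m,\qquad |B_1-B_2|\le h/m .
$$

*(iii) If $\bar U\ge0$ and $\phi\bar U<\delta n_+x_+$, then $A_2-\bar UB_2\to+\infty$ as $h\to\infty$.*

*(iv) $\sup_hA_1/B_1$ is finite. For $\phi>0$ it is at most $\pi n_+x_+/(8\phi)$.*

**Proof.** (i) Since $w_l\le1$ and $E(\theta)\le\theta$, it suffices to show that $\theta$ is positive and bounded on $g>0$.

Let $\phi>0$. Then $\theta\le\phi^{-1}\ln n_+$, and positivity means $|\psi_l|<\psi_r$. This is clear if $\psi_l\ge-\phi$. Otherwise, for $0<y\le|\psi_l|$ we have $0<P(-y)<P(y)$, so

$$
(\partial_\psi G)(y)+(\partial_\psi G)(-y)=\frac{\ell}{1+y^2}\Big[\frac{y-\phi}{P(y)}-\frac{y+\phi}{P(-y)}\Big]<0 .
$$

Integration gives $G(|\psi_l|)<G(\psi_l)=G(\psi_r)$, whence $|\psi_l|<\psi_r$.

Let $\phi=0$. Then $P(y)+\ell y^2=1+y^2$, which gives $\partial_\phi G=-\ell\int_0^\psi P^{-2}dy$. Differentiating $G(\psi_r)=g$ with respect to $\phi$, we get

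$$
\theta=\frac{2\psi_r}{n_r^2}\,\partial_\phi\psi_r=2P(\psi_r)\int_0^{\psi_r}\frac{dy}{P(y)^2}. \tag{12}
$$

This is positive, and by l'Hôpital's rule it has a finite limit as $\psi_r\to\psi_+$.

(ii) As $h\to0$ we have $z_m^2\asymp h$ and, uniformly in $z$,

$$
g\asymp z_m^2-z^2,\qquad x_r\asymp|x_l|\asymp\sqrt g,\qquad
\theta\sim\frac{\psi_r-\psi_l}{1+\phi^2},\qquad \sigma\sim\ell\theta .
$$

For $\phi=0$, the estimate of $\theta$ comes from (12). Also $w\to1/n(\phi)$ and $w_lw_rP_r\to1$.

Since $\sigma-\theta\sim\delta\theta$, the ratio of the integrands of $A_2$ and $A_1$ in (11) tends uniformly to $\delta^2$. Moreover $A_1\asymp\int\sqrt g\,dz\asymp h$. As $\delta<1$, the first two inequalities follow.

The period is $\asymp\int g^{-1/2}dz\asymp1$, which gives the third. For the last, note that $S^2=1+O(h)$, $x^2=O(h)$ and $n(\phi)^2=P(\phi)$. Hence $w^2-1/P=S^2/n^2-1/P$ is a constant multiple of $x$ plus $O(h)$. The linear term contributes nothing, because $\oint x\,ds=\oint z'ds=0$.

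(iii) By (11),

$$
A_2-\bar UB_2=\int\frac1{P_r}\left[\frac{\delta n_r}{S}E(\sigma-\theta)-\bar U\Big(\frac1{x_r}+\frac{e^{-\phi(\sigma-2\theta)}}{|x_l|}\Big)\right]dz .
$$

With $S$ replaced by $1$, the bracket depends only on $g$. As $g\to\infty$, $\sigma\to\infty$ while $\theta$ stays bounded. So this modified bracket tends to $\delta n_+/\phi-\bar U/x_+>0$ if $\phi>0$, and to $+\infty$ if $\phi=0$. Since $S\le1$, there are $g_1,\gamma>0$, independent of $h$, such that the original bracket is at least $\gamma$ whenever $g\ge g_1$.

Let $h\ge g_1+1$. On the part $g\le g_1$ we have $S=e^{g-h}$, $|z|\ge1/2$ and $|dz|=S^2|dg|/|z|$. The integrand is $O(S^{-1}+g^{-1/2})$ there, so this part contributes $O(e^{-h})$. On the rest the integrand is positive. On $|z|\le1/2$ we have $g\ge h-1$, so the integrand is at least $\gamma/P_r$, which tends to infinity uniformly.

(iv) For $\psi<\phi$ we have $N>0$, so $\partial_\psi\ln w<0$. Thus $w_l$ decreases with $|z|$, whereas $1/S$ increases. Chebyshev's integral inequality gives

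$$
\int\frac{w_l^2}{S}\,dz\le\frac{\arcsin z_m}{z_m}\int w_l^2\,dz\le\frac\pi2\,x_+B_1. \tag{13}
$$

The last step uses $|x_l|\le x_+$, which holds because $\psi_++\psi_-=\ell\phi/\delta\ge2\phi$.

If $\phi>0$, the integrand of $A_1$ is

$$
\frac{w_l-w_r}{\phi}=\frac{w_l^2}{\phi S}\,n_l\Big(1-\frac{n_l}{n_r}\Big)\le\frac{n_+}{4\phi}\,\frac{w_l^2}{S}.
$$

If $\phi=0$, it is $w_l\theta\le n_+(\sup\theta)\,w_l^2/S$. In both cases (13) completes the proof. ∎

### 4.4 Return map of the full model

Let $X:=(z,p,w)$ and

$$
F:=\begin{bmatrix}\rho&-w\\ w&\rho/\ell\end{bmatrix},\qquad
\lambda^\circ(X):=F^{-1}\begin{bmatrix}\rho\phi-z\\ p-\rho a\end{bmatrix},\qquad \xi:=\lambda-\lambda^\circ .
$$

The first two equations of (5) then read $\mu\lambda'=-F\xi$.

**Lemma 3.** *Fix $\phi_0\ge0$, $b\in\{0,1\}$ and a compact set $Q\subset(0,\infty)^2$. There is $K>0$ such that the following holds for all small enough $c>0$. Suppose that $a,\phi>0$ and*

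$$
|\phi-\phi_0|\le c,\qquad a\le c,\qquad |\eta|\le c,\qquad \rho+\mu/\rho\le c\varepsilon. \tag{14}
$$

*Then every solution of (5) that starts with $X\in\Sigma$, $(U,h)\in Q$ and $|\xi|\le Kc\varepsilon$ returns to $\Sigma$ after one turn. The return map is continuous, and at the return point*

$$
|\xi|<Kc\varepsilon,\qquad \Delta(\ln U,h)=\varepsilon\big[M(U,h)+O(c)\big], \tag{15}
$$

*where $\Delta$ denotes the increment and $M$ is evaluated at $\phi_0$. The return time, and the values of $w$ and $|X|$ during the turn, are $\asymp1$. All constants depend only on $\ell$, $\phi_0$ and $Q$.*

**Proof.** We first treat the reduced model. By Lemma 1, its return map is defined near $Q$ for $(a,\phi)$ near $(0,\phi_0)$. The corresponding increment $D$ of $(\ln U,h)$ is smooth in $(U,h,a,\phi)$ and vanishes for $a=0$.

The increment also vanishes for $\phi=0$. Indeed, (6) is then invariant under $(p,s)\mapsto(-p,-s)$. For $a=0$ each orbit crosses the plane $p=0$ transversally at two times, half a period apart. For small $a$ these crossings persist, at times $s_1<s_2$. The solution is symmetric about both times, so it is periodic with period $2(s_2-s_1)$. This is close to the unperturbed period, so $D=0$.

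It follows that $D/(a\phi)$ extends to a smooth function. By (8), its value at $a=0$ is $M$ for $\phi>0$, and by continuity also for $\phi=0$. Therefore $D=\varepsilon[M+O(c)]$, with $M$ evaluated at $\phi_0$.

We now turn to (5). Let $\mathcal K\subset\{w>0\}$ be a compact neighbourhood of the periodic orbits through $Q$ for $(a,\phi)=(0,\phi_0)$. On $\mathcal K$ we have $\lambda^\circ=(p/w,z/w)+O(\rho)$, and the Jacobian of $\lambda^\circ$ is bounded. Thus $|(\lambda^\circ)'|\le K_0$ for a constant $K_0$, as long as $X\in\mathcal K$ and $|\xi|\le1$. The skew-symmetric part of $F$ does not affect $|\xi|$, so

$$
\tfrac12(|\xi|^2)'\le-\frac{\rho}{\ell\mu}|\xi|^2+K_0|\xi| .
$$

Take $K:=2\ell K_0$, and $c$ so small that $Kc\varepsilon<1$. By (14), the right-hand side is negative when $|\xi|=Kc\varepsilon$. Hence $|\xi|<Kc\varepsilon$ for $s>0$, as long as $X\in\mathcal K$.

During this time $X$ satisfies (6) with an additive error $O(c\varepsilon)$. Fix a time interval longer than all the unperturbed periods. By Gronwall's inequality, on this interval $X$ stays within $O(c\varepsilon)$ of the solution of (6) with the same initial value. In particular it stays in $\mathcal K$.

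Near the return time of that solution, $z'=\lambda_1-\phi$ is bounded below by a positive constant. So $X$ crosses $\Sigma$ exactly once there, at a point that depends continuously on the initial state. This point is within $O(c\varepsilon)$ of the reduced return point, which proves (15). ∎

## 5 Main Results

### 5.1 Reverse rotation and the minimal gain

**Proposition 1.** *For each $\ell\in(1,2)$ there is $\kappa_0\ge0$, equal to $0$ if $\ell\ge1.4$, with the following property. For every $\kappa_1>\kappa_0$ there is $c>0$, depending only on $\ell$ and $\kappa_1$, such that if $R_m>0$, $\tau^\star\ne0$,*

$$
\kappa\ge\kappa_1,\qquad a\le c,\qquad R_m|\omega^\star|\le c|\tau^\star| \tag{16}
$$

*and*

$$
R_m\Big(R+\frac{L_dk_i}{R}\Big)\le c\,\frac{L_d^2\,\tau^{\star2}}{Jk_i}, \tag{17}
$$

*then (1)–(2) has a bounded, open, forward invariant set that contains a nonconstant periodic orbit. Every solution in this set satisfies*

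$$
c\le-\frac{R_m\,\omega(t)}{\tau^\star}\le\frac1c\quad\text{for all }t\ge0,
\qquad \limsup_{t\to\infty}i_d(t)\ge c\,\frac{\Phi\sqrt\kappa}{L_d}. \tag{18}
$$

*In particular, the equilibrium is not GAS.*

**Proof.** Fix $\phi_0\ge0$, and assume that $\phi_0=0$ or $\delta\ge0.4$. Take $b=1$. We first construct a region on whose boundary $M$, viewed as a vector field in $(\ln U,h)$, points strictly inward.

Since $\pi/8<0.4$, Lemma 2(iv) provides $\bar U$ with

$$
\bar U>\sup_hA_1/B_1,\qquad \phi_0\bar U<\delta n_+x_+ .
$$

Let $m$ be as in Lemma 2(ii), put $\beta:=m^{-4}$, and consider

$$
Q:=\{U_0\le U\le\bar U,\ \ h_0e^{\beta U}\le h\le h_1\}.
$$

We check the four sides, choosing $h_1$, $h_0$ and $U_0$ in this order.

- On $U=\bar U$ we have $M_1<0$, by the choice of $\bar U$.

- For $U\le\bar U$ we have $M_2\le A_1-(A_2-\bar UB_2)$. By Lemma 2(i) and (iii), this is negative at some $h_1>m$.

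- For $h\le m$ and $U\le\bar U$, the derivative of $\ln h-\beta U$ along $M$ satisfies
$$
\frac{M_2}{h}-\beta UM_1\ \ge\ m-\frac Um+\frac{U^2}{m^3}-\frac{\beta\bar Uh}{m}\ \ge\ \frac{3m}4-\frac{\beta\bar Uh}{m}.
$$
Choose $h_0>0$ so small that $h_0e^{\beta\bar U}<m$ and the last expression is positive for $h\le h_0e^{\beta\bar U}$.

- Choose $U_0>0$ below the minimum of $A_1/B_1$ on $[h_0,h_1]$, which is positive by Lemma 2(i). Then $M_1>0$ on $U=U_0$.

Thus $Q$ is defined by four smooth inequalities $f_j\ge0$, with $\nabla f_j\cdot M>0$ on $Q\cap\{f_j=0\}$. By compactness there is $\gamma>0$ such that

$$
\max\{f_j,\ \nabla f_j\cdot M\}\ge\gamma\quad\text{on }Q,\qquad j=1,\dots,4 .
$$

Assume (14). By Lemma 3, one turn changes $f_j$ by $\varepsilon[\nabla f_j\cdot M+O(c)]$, and $\varepsilon=O(c)$. For small $c$, every $f_j$ is therefore positive after the turn. So the return map of (5) sends

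$$
\mathcal B:=\{X\in\Sigma,\ (U,h)\in Q,\ |\xi|\le Kc\varepsilon\}
$$

continuously into its interior, relative to the hyperplane $z=0$.

The set $\mathcal B$ is homeomorphic to a closed four-dimensional ball. Brouwer's theorem gives a fixed point, and hence a nonconstant periodic orbit. The flow is transversal to $\mathcal B$, so the points reached at positive times from its relative interior form an open, forward invariant set. By Lemma 3 this set is bounded, and $w\asymp1$ on it. At every return, $L_di_d/\Psi=\lambda_1-\phi$ is bounded below by a positive constant. This gives (18), after decreasing $c$.

It remains to derive (14) from the hypotheses. We have

$$
\rho+\frac\mu\rho=\frac{1}{L_d\Omega}\Big(R+\frac{L_dk_i}{R}\Big), \tag{19}
$$

so (17) is exactly the last condition in (14). The bounds on $a$ and $\eta$ are contained in (16).

Denote by $c(\phi_0)$ the constant obtained above. If $\ell<1.4$, use $\phi_0=0$ and set $\kappa_0:=c(0)^{-2}$. If $\ell\ge1.4$, cover $[0,\kappa_1^{-1/2}]$ by finitely many intervals $|\phi-\phi_0|<c(\phi_0)$, and let $c$ be the smallest of their constants. ∎

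The next proposition answers Q1.

**Proposition 2.** *Let $\ell$, $\kappa_1$ and $c$ be as in Proposition 1. Fix all motor parameters except $R_m$, and fix $\omega^\star$, $\tau_L$ and $k_i$ with*

$$
\kappa\ge\kappa_1,\qquad 0<L_d|\tau_L|<c\,n_p\Phi^2\sqrt\kappa. \tag{20}
$$

*Let $k_p^\sharp(R_m)$ be the infimum of the gains $k_p>0$ for which the equilibrium of (1)–(2) is GAS. Then*

$$
\frac{c\,L_d^2\tau_L^2}{Jk_i}\ \le\ \liminf_{R_m\to0^+}R_mk_p^\sharp\ \le\ \limsup_{R_m\to0^+}R_mk_p^\sharp\ \le\ \frac{L_d^2\tau_L^2}{4n_p\Phi^2}.
$$

**Proof.** As $R_m\to0$ we have $\tau^\star\to\tau_L$. The upper bound follows from (3). For small $R_m$, (20) implies (16). Since $R\ge R_s$, (17) holds for every positive $k_p$ with

$$
k_p\le\frac{c\,L_d^2\,\tau^{\star2}}{Jk_iR_m}-R_s-\frac{L_dk_i}{R_s}.
$$

By Proposition 1, none of these gains gives GAS. ∎

Condition (20) holds for any nonzero load once $k_i$ is large enough. If $\ell\ge1.4$, we may take $\kappa_1=\kappa$, so it also holds for any $k_i$ once the nonzero load is small enough.

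**Remark 1.** On the periodic orbit, the integrators force the mean currents to equal $0$ and $i_q^\star$. Writing $\langle\cdot\rangle$ for the mean over a period, the mechanical equation gives

$$
R_m\big(\langle\omega\rangle-\omega^\star\big)=n_p(L_d-L_q)\langle i_di_q\rangle .
$$

The reverse rotation is thus sustained by reluctance torque. For $L_d=L_q$ and $R_m>0$, every periodic orbit has mean speed $\omega^\star$, so saliency is essential to this mechanism.

**Remark 2.** The adaptive PI of [1, Proposition 2] replaces $\tau_L$ by an estimate whose error obeys a homogeneous linear equation. The set where this error is zero is invariant, and on it the closed loop is (1)–(2). The periodic orbit and the lower bound therefore apply to that controller too.

### 5.2 Runaway without friction

The answer to Q2 is negative.

**Proposition 3.** *For every $\ell\in(1,2)$ and $\kappa_1>0$ there is $c>0$ with the following property. If $R_m=0$, $\tau_L\ne0$, $\kappa\ge\kappa_1$ and $a\le c$, then for every $k_p>0$ there is a nonempty open set of initial conditions from which*

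$$
-\operatorname{sign}(\tau_L)\,\omega(t)\asymp t\qquad\text{as }t\to\infty .
$$

**Proof.** Now $b=\eta=0$ and $M=(A_1,A_1-A_2)$. Fix $\phi_0\ge0$. By Lemma 2(i)–(iii) with $\bar U=0$, there are $0<h_0<h_1$ such that $M_2(h_0)>0>M_2(h_1)$. Moreover $M_1\ge2\gamma$ on $[h_0,h_1]$ for some $\gamma>0$.

Apply Lemma 3 with $Q=\{1\}\times[h_0,h_1]$ and small $c$. By (19), for any $k_p$ the last condition in (14) holds for all $\Omega$ above some $\Omega_0$.

The quantities $h$ and $\xi$ do not depend on the choice of $\Omega$, because $z,p,w,\rho$ are all proportional to $1/\Omega$. At each crossing of $\Sigma$ we may therefore choose $\Omega$ anew, so that $U=1$. This makes $\Omega$ a coordinate on the section.

As in the proof of Proposition 1, the set

$$
\{\Omega>\Omega_0,\ h_0<h<h_1,\ |\xi|<Kc\varepsilon\}
$$

is mapped into itself. By (15), each turn multiplies $\Omega$ by a bounded factor that is at least $e^{\gamma\varepsilon}$. During the $j$th turn $\omega\asymp\Omega_j$, and this turn lasts a physical time $\asymp L_d\Omega_j/k_i$. Since $\Omega_j$ grows geometrically, the time elapsed is also $\asymp\Omega_j$. Hence $\omega\asymp t$.

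Transversality gives an open set of such initial conditions. A finite cover of $[0,\kappa_1^{-1/2}]$ makes $c$ independent of $\phi$. ∎

### 5.3 Local stability of the equilibrium

**Lemma 4.** *Let $\nu:=1-L_d/L_q>0$. If*

$$
2\sqrt\nu\,R>(2L_d-L_q)|\omega^\star|, \tag{21}
$$

*then the equilibrium is locally exponentially stable for all $R_m>0$, $k_i>0$ and $\tau_L$.*

**Proof.** Let tildes denote deviations from the equilibrium, and put

$$
2V:=\nu\big(L_d\tilde i_d^2+k_i\tilde\zeta_d^2\big)+L_q\tilde i_q^2+k_i\tilde\zeta_q^2+\frac J{n_p}\tilde\omega^2 .
$$

Along the linearized system the terms in $\tilde i_d\tilde\omega$ and $\tilde i_q\tilde\omega$ cancel, leaving

$$
\dot V=-\nu R\,\tilde i_d^2-R\,\tilde i_q^2-(2L_d-L_q)\omega^\star\,\tilde i_d\tilde i_q-\frac{R_m}{n_p}\tilde\omega^2 .
$$

By (21) this is negative definite in $(\tilde i_d,\tilde i_q,\tilde\omega)$. If these three vanish identically, the electrical equations give $\tilde\zeta_d=\tilde\zeta_q=0$. By LaSalle's principle, the linearization is asymptotically stable. ∎

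When Proposition 1 and Lemma 4 both apply, no solution starting near the only equilibrium reaches the oscillation. It is then a hidden oscillation in the sense of [10].

## 6 Example

The motor simulated in [1] has $L_d=31.2$ mH, $L_q=55$ mH, $R_s=6$ ohms and nominal speed $104.7$ rad/s. Its saliency ratio is $\ell\approx1.76$, so $\kappa_0=0$. Condition (21) holds for every $k_p>0$ at all reference speeds up to ten times the nominal one.

At these speeds the linearized closed loop is stable for all positive gains, all loads and all $R_m>0$. Yet for any fixed pair $(k_p,k_i)$ and any small enough nonzero load, Proposition 1 shows that GAS fails once $R_m$ is small enough. If $\tau_L$ and $\omega^\star$ are positive, the rotor then turns backwards forever from an open set of initial conditions.

This is consistent with the simulations in [1]. They use $R_m=0.02$ Nms, for which the sufficient condition of [1] is reported to hold at every positive gain.

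## 7 Conclusions and Future Research

For $L_d<L_q<2L_d$ and under (20), the smallest globally stabilizing proportional gain is of order $\tau_L^2/R_m$. In this range, the dependence of the bound of [1] on load and friction cannot be improved by any method of proof. Three questions remain open.

- The constant $c$ comes from compactness arguments and is not computed. The two sides of Proposition 2 differ by the factor $\kappa/(4c)$, so the exact dependence on $k_i$ is unknown.

- We give no lower bound for $L_q\le L_d$, for $L_q\ge2L_d$, or for loads and integral gains outside the stated ranges.

- Like [1], we use a model without voltage limits. The solutions constructed here have speeds and voltages of order $1/R_m$, and we make no claim about drives in which these signals saturate.

## References

[1] R. Ortega, N. Monshizadeh, P. Monshizadeh, D. Bazylev and A. Pyrkin, Permanent magnet synchronous motors are globally asymptotically stabilizable with PI current control, *Automatica*, vol. 98, 2018. arXiv:1806.01419.

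[2] B. Jayawardhana, R. Ortega, E. García-Canseco and F. Castaños, Passivity of nonlinear incremental systems: Application to PI stabilization of nonlinear RLC circuits, *Systems & Control Letters*, vol. 56, pp. 618–622, 2007.

[3] N. Monshizadeh, P. Monshizadeh, R. Ortega and A. van der Schaft, Conditions on shifted passivity of port-Hamiltonian systems, arXiv:1711.09065, 2017.

[4] C. M. Verrelli and P. Tomei, Global stability for the inner and outer PI control actions in non-salient-pole PMSMs, *Automatica*, vol. 117, 108988, 2020.

[5] Z. Li, J. B. Park, Y. H. Joo, B. Zhang and G. Chen, Bifurcations and chaos in a permanent-magnet synchronous motor, *IEEE Trans. Circuits and Systems I*, vol. 49, no. 3, 2002.

[6] B. Sang, The Hopf bifurcations in the permanent magnet synchronous motors, *Journal of Nonlinear Modeling and Analysis*, vol. 3, no. 2, pp. 179–191, 2021.

[7] C. Zhao, J. Zhu and L. Guo, On global regulatability of robot manipulators by classical PID, arXiv:2609.01207, 2026.

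[8] P. Kokotović, H. K. Khalil and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*, Academic Press, 1986.

[9] J. Guckenheimer and P. Holmes, *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*, Springer, 1983.

[10] G. A. Leonov and N. V. Kuznetsov, Hidden attractors in dynamical systems, *International Journal of Bifurcation and Chaos*, vol. 23, no. 1, 1330002, 2013.
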